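# Optimal Level Set Estimation for Typical Functions: When Does the Kernel Help?

Claude

*Autonomous unpublished manuscript*

## Abstract

Level set estimation asks for all points of a finite set at which a noisily observed function exceeds a threshold. The threshold is either given (*explicit*) or a fixed fraction of the maximum (*implicit*). Mason et al. (2021) bound the cost of this task by an instance-dependent optimal design in a reproducing kernel Hilbert space (RKHS). We ask how much the kernel saves on a typical instance, namely a Gaussian process on a grid of $n$ points in dimension $d\ge2$.

For exact recovery of an explicit level set it saves nothing, even in the leading constant. We prove a lower bound for learners that know the prior, and match it with an algorithm that treats the grid points as unrelated. The optimal cost has a Lévy limit law at scale $n^2\log(1/\delta)$, and the optimal design converges to a Pitman–Yor process on the contour. For Matérn kernels of smoothness $\nu>1$, the kernel starts to help at tolerance $n^{-\nu/(\nu+d-1)}$. We also find the leading constant for implicit level sets, assuming extra smoothness when $d=2$.

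## 1 Introduction

A level set estimator must decide, location by location, whether an unknown function lies above a threshold. Think of a survey that marks the cells of a soil map where lead exceeds a legal limit. Nearby cells are similar, so it is standard to model the concentration with a kernel and let each measurement inform many cells.

Mason et al. (2021) quantify this sharing by an optimal design problem whose value depends on the true function. They illustrate it with a random function on a square grid, for which the design collects on a few points near the contour. This raises a question that their bounds leave open. *What is the sample complexity of a typical instance, and how much of it does the kernel save?*

We answer it by locating the hard points. On a fine grid, a bounded number of points account for almost all the cost of exact recovery, and these points lie far apart. The prior allows each of them to cross the threshold separately, so measurements cannot be shared among them. Sharing becomes possible only when the tolerance is large enough for the undecided points to crowd the contour.

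After stating the problem and reviewing earlier work, we treat the explicit case and then the implicit case. Each begins with a lower bound, followed by a matching algorithm. Most proofs are in the appendices.

### 1.1 Problem statement

Let $D=[0,1]^d$ with $d\ge2$, let $\mathcal X=\{1/N,\dots,1\}^d$, and let $n=N^d$. The function $f$ is a Gaussian process on $D$ with continuous paths, a smooth mean $f_0$, and covariance $k(x-y)$. We assume that $k(0)=1$ and that $k$ has a spectral density.

This covers the squared exponential and Matérn kernels. After a change of units, it also covers any smooth function perturbed by an arbitrarily small multiple of such a process. Write $\mathcal H$ for the RKHS, $\|\cdot\|$ for its norm, and $\phi(x)=k(\cdot-x)$. A query at any $x\in D$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

**Explicit Level Set Estimation:** given $\alpha$, return $G_\alpha=\{x\in\mathcal X:f(x)>\alpha\}$.

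**Implicit Level Set Estimation:** given $\epsilon\in(0,1)$, return $G_\epsilon=\{x\in\mathcal X:f(x)>(1-\epsilon)\max_{\mathcal X}f\}$.

Put $q=0$ in the first case, and $\alpha=0$, $q=1-\epsilon$ in the second. Define
$$g_N=f-\alpha-q\max_{\mathcal X}f,\qquad g=f-\alpha-q\max_Df,\qquad \Delta_x=|g_N(x)|,\qquad H=\sum_{x\in\mathcal X}\Delta_x^{-2}.$$

An algorithm *errs* if it stops and returns a wrong set. Its number of queries is $T$. We call an algorithm:

- *$\delta$-correct* if it errs with probability at most $\delta$ over both $f$ and the noise;
- *PAC-$\delta$* if it errs with probability at most $\delta$ for every fixed function;
- *kernel-blind* if it treats $\mathcal X$ as an unstructured set of $n$ arms.

The contour carries a random measure, constructed in Lemma 3:
$$L(B)=\lim_{s\to0}\frac{\operatorname{vol}\{x\in B:|g(x)|\le s\}}{2s},\qquad \Lambda=L(D).$$
On a regular contour of a $C^1$ path, $L$ is surface measure divided by $|\nabla f|$. For Lipschitz paths, $\Lambda>0$ whenever $g$ takes both signs, since every segment from one side to the other spends length of order at least $s$ in $\{|g|\le s\}$.

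Write $\ell=\log(1/\delta)$. **Limits are taken as $N\to\infty$ and $\delta\to0$, at any relative speed unless stated otherwise. The theorems hold on the event $\Lambda>0$.** The symbols $o_P$ and $O_P$ refer to probability over $f$ and the noise, and $\Rightarrow$ is convergence in distribution.

## 2 Related Works

For Gaussian process level set estimation, Gotovos et al. (2013) and Bogunovic et al. (2016) give guarantees of order $\Gamma_T\Delta_{\min}^{-2}$ up to logarithms, where $\Gamma_T$ is the maximum information gain. Shekhar and Javidi (2019) treat continuous domains. Zheng et al. (2026) obtain minimax rates, up to logarithms, for near-optimal regions over Matérn classes. Our starting point is Mason et al. (2021), whose algorithms MELK and MILK have instance-dependent guarantees. Their lower bounds concern linear models.

In the bandit literature the explicit problem is called thresholding (Locatelli et al., 2016). Degenne et al. (2020) and Rivera and Tewari (2024) attain the optimal constant for a fixed linear instance as $\delta\to0$. The implicit problem is studied by Mason et al. (2020), Al Marjani et al. (2022) and Li et al. (2025). These results do not say what a prior is worth as the grid is refined.

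Several of our tools are borrowed. The lower bounds use change of measure (Kaufmann et al., 2016). The algorithm guesses and then verifies (Karnin, 2016), using an intersection–union test (Berger, 1982). The measure $L$ is an occupation density (Geman and Horowitz, 1980).

Poisson statistics for lattice points near a contour were predicted by Berry and Tabor (1977). They were proved for classes of random curves by Sinai (1991), Major (1992) and Minami (2000). We use such a limit only as a tool, and prove the version we need, in which the level may depend on $\max f$. The idea that invariance under shears forces a mixed Poisson law comes from the theory of stationary line processes (Kallenberg, 1976).

## 3 Explicit Level Set Estimation

Two counts motivate the results. The expected number of points with gap at most $w$ is $O(nw)$. The $i$-th smallest gap is therefore about $i/n$, and the first few terms dominate $H$.

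The expected number of *pairs* of such points within distance $r$ is $O((nw)^2r^{d-1})$. For $w$ of order $1/n$ and $d\ge2$, this vanishes with $r$, so the dominant points stay apart. A bump of fixed width and height $O(1/n)$ flips one of them without affecting the others. Its RKHS norm is $O(1/n)$, so the prior cannot exclude it.

**Theorem 1.** *Every $\delta$-correct algorithm for the explicit problem satisfies*
$$T\ge(2-o_P(1))\,\sigma^2H\log(1/\delta).$$

**Remark.** For a fixed grid and $\delta\to0$ this would be unsurprising, since the features $\phi(x)$ are linearly independent. Here $\delta$ may decrease arbitrarily slowly. The theorem also covers analytic paths, for which each grid value is predicted by the others to far better accuracy than $1/n$.

### 3.1 Algorithm

SKIM first estimates all gaps to small relative error, and then tests the resulting answer on fresh samples. Each point is tested at level $\delta/3$. No union bound is needed, because a wrong answer is accepted only if one particular wrong label passes its test.

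> **Algorithm 1. SKIM: Screen, Kernel Ignored, then re-Measure**
>
> Set $R=3+\ell^{1/8}$, $w_j=2^j/(R^2n)$, $J=\min\{j:w_j\ge1\}$ and $z=\sqrt{2\log(3/\delta)}$. All points start active.
>
> 1. **Screen.** For $j=J,\dots,0$ and each active $x$, let $\bar y$ be the mean of $\lceil4\sigma^2(j+R)/w_j^2\rceil$ fresh samples at $x$. If $|\bar y-\alpha|\ge Rw_j$, retire $x$ with label $e_x=\operatorname{sign}(\bar y-\alpha)$ and estimate $\hat\Delta_x=|\bar y-\alpha|-2w_j$.
> 2. **Verify.** If all points have retired, set $s_x=\hat\Delta_x/(z+R+(n\hat\Delta_x)^{1/4})$. Let $\bar y_x$ be the mean of $\lceil\sigma^2/s_x^2\rceil$ fresh samples at $x$. If $e_x(\bar y_x-\alpha)>zs_x$ for all $x$, return $\{x:e_x=1\}$.
> 3. **Fall back.** Otherwise run any kernel-blind PAC-$(\delta/3)$ algorithm, such as uniform sampling with anytime confidence intervals.

### 3.2 Optimal sample complexity for explicit level set estimation

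**Theorem 2.** *SKIM is kernel-blind and PAC-$\delta$, and it satisfies*
$$T\le(2+o_P(1))\,\sigma^2H\log(1/\delta).$$

To first order, then, a learner gains nothing from knowing the prior, from sampling off the grid, or from being judged only on average.

We next identify the law of this cost and evaluate the design problem of Mason et al. (2021):
$$\rho_\gamma=\min_{\lambda\in\triangle_{\mathcal X}}\max_{x\in\mathcal X}\frac{\|\phi(x)\|^2_{A^{(\gamma)}(\lambda)^{-1}}}{\Delta_x^2},\qquad A^{(\gamma)}(\lambda)=\sum_x\lambda_x\phi(x)\phi(x)^\top+\gamma I.$$
Let $E_1<E_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, independent of $f$. The weights $P_i=E_i^{-2}/\sum_jE_j^{-2}$ have the Poisson–Dirichlet law $\mathrm{PD}(1/2,0)$ (Pitman and Yor, 1997).

**Theorem 3.**

*(a) With $Z$ standard normal and independent of $f$, we have $H/n^2\Rightarrow2\pi\Lambda^2/Z^2$. Hence SKIM satisfies*
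$$\frac{T}{n^2\log(1/\delta)}\Rightarrow\frac{4\pi\sigma^2\Lambda^2}{Z^2}.$$

*(b) For any positive regularization $\gamma=\gamma_N\to0$, we have $\rho_\gamma/H\to1$ in probability. Any optimal design $\lambda_*$, viewed as a probability measure on $D$, satisfies*
$$\lambda_*\Rightarrow\sum_iP_i\,\delta_{\xi_i}.$$
*Given $f$, the sites $\xi_i$ are i.i.d. from $L/\Lambda$ and independent of $P$.*

Part (b) accounts for the sparse allocation in Figure 1 of Mason et al. The design does not spread along the contour as the grid is refined. It stays atomic, and the law of its weights depends on neither the kernel nor the dimension.

To find where the kernel does help, we allow a tolerance $\beta$. An output is now correct if it labels correctly every point with $\Delta_x>\beta$.

**Theorem 4.** *Suppose $\log n\ll\ell\le n^{o(1)}$ and $1/n\ll\beta\ll1$, and put $T_\beta=4\sigma^2\Lambda n\ell/\beta$. Some kernel-blind PAC-$\delta$ algorithm has $T\le(1+o_P(1))T_\beta$.*

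*Now let $k$ be Matérn with smoothness $\nu>1$, and put $b_*=\nu/(\nu+d-1)$.*

*(a) If $\beta\ll n^{-b_*}$, every $\delta$-correct algorithm has $T\ge(1-o_P(1))T_\beta$.*

*(b) If $\beta=n^{-b}$ with $0<b<b_*$, some $\delta$-correct algorithm has $T=O_P(n^{-c}T_\beta)$ for a constant $c>0$.*

*For the squared exponential kernel, (b) holds for every $0<b<1$.*

The exponent balances two numbers. About $n\beta$ points are hard, and at accuracy $\beta$ the contour splits into about $\beta^{-(d-1)/\nu}$ patches that the prior can move separately. The kernel helps once a patch holds many hard points.

**Contrast with Existing Approaches.** On these instances $\Delta_{\min}$ has order $1/n$. For exact recovery, the guarantees compare as follows.

| Method | Guarantee on a typical instance |
|---|---|
| Information gain bounds | order $\Gamma_T\,n^2\log(n/\delta)$ |
| MELK | order $n^2\log n\,\log(n/\delta)$ |
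| SKIM, and the lower bound | $4\pi\sigma^2\Lambda^2Z^{-2}\,n^2\log(1/\delta)$ in distribution |

Mason et al. argue that $\rho_\gamma$ can be far below $\Gamma_T\Delta_{\min}^{-2}$. Theorem 3 shows that it typically removes the whole factor $\Gamma_T$. The saving comes entirely from adapting to the gaps.

## 4 Implicit Level Set Estimation

The threshold now depends on the grid maximizer $\hat x$. We begin by showing that $\hat x$ stands out from its competitors. The proof combines the isolation argument of smoothed analysis (Beier and Vöcking, 2006) with a decomposition used by Taylor et al. (2005).

**Lemma 1.** *Let $W=\min_{x\in\mathcal X\setminus\{\hat x\}}(f(\hat x)-f(x))/|x-\hat x|^2$. Then $1/W=O_P(1)$.*

*Proof.* Fix $x\in\mathcal X$. The process $f_x=f-f(x)\phi(x)$ is independent of $f(x)$. Put
$$\tau_x=\max_{y\in\mathcal X\setminus\{x\}}\frac{f_x(y)}{1-k(x-y)}.$$
For $y\ne x$ we have $f(x)-f(y)\ge(1-k(x-y))(f(x)-\tau_x)$, with equality for some $y$. So $x=\hat x$ exactly when $f(x)>\tau_x$. In that case $W\ge c(f(x)-\tau_x)$, by fact (K2) of Appendix B.

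The hazard rate of $f(x)$ is bounded on $(-\infty,K]$ by a constant $C_K$. Conditioning on $\tau_x$ gives
$$\mathbb P\big(\tau_x<f(x)\le\min(\tau_x+w,K)\big)\le C_Kw\,\mathbb P(x=\hat x).$$
Summing over $x$ yields $\mathbb P(W\le cw)\le C_Kw+\mathbb P(\max_Df>K)$. Take $K$ large and then $w$ small. ∎

With $t_x$ samples at $x$ and $t_0$ samples at $\hat x$, the estimate of $f(x)-qf(\hat x)$ has variance $\sigma^2(1/t_x+q^2/t_0)$. For a nonnegative summable sequence $a$, we therefore define
$$\Phi(a)=\inf\Big\{t_0+\sum_it_i:\ (1/t_i+q^2/t_0)^{-1}\ge a_i\text{ for all }i\Big\},\qquad H_\epsilon=\Phi\big((\Delta_x^{-2})_{x\in\mathcal X}\big).$$

The constraint function is concave and homogeneous, so $\Phi$ is monotone, homogeneous and subadditive. The choice $t_i=(1+q)a_i$ and $t_0=q(1+q)\max_ia_i$ is feasible. It follows that
$$\|a\|_1\le\Phi(a)\le(1+q)^2\|a\|_1,\qquad|\Phi(a)-\Phi(a')|\le4\|a-a'\|_1.\tag{1}$$

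**Theorem 5.** *Every $\delta$-correct algorithm for the implicit problem satisfies*
$$T\ge(2-o_P(1))\,\sigma^2H_\epsilon\log(1/\delta).$$

### 4.1 Algorithm

> **Algorithm 2. Implicit SKIM**
>
> 1. **Maximize.** Find $\hat x$ with error probability at most $\delta/3$, by successive elimination.
> 2. **Screen.** Let $\hat\alpha$ be $q$ times the mean of $\lceil R\sigma^2/w_0^2\rceil$ samples at $\hat x$. Screen as in Algorithm 1 with threshold $\hat\alpha$.
> 3. **Verify.** If all points have retired, define $s_x$ as before and let $(t_0,(t_x))$ attain $\Phi((\sigma^2/s_x^2)_x)$. Form independent fresh means $\bar y_0$ of $\lceil t_0\rceil$ samples at $\hat x$, and $\bar y_x$ of $\lceil t_x\rceil$ samples at each $x$. If $e_x(\bar y_x-q\bar y_0)>zs_x$ for all $x$, return $\{x:e_x=1\}$.
> 4. **Fall back.** Otherwise run any kernel-blind PAC-$(\delta/3)$ algorithm.

### 4.2 Theoretical Guarantees

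**Theorem 6.** *Implicit SKIM is kernel-blind and PAC-$\delta$. If $d\ge3$, it satisfies*
$$T\le(2+o_P(1))\,\sigma^2H_\epsilon\log(1/\delta).$$
*If $d=2$, the paths are $C^6$ and $\ell=o(\sqrt N)$, the same bound holds for a $\delta$-correct variant that uses smoothness only in Step 1. For every $d\ge2$,*
$$H_\epsilon/n^2\Rightarrow4\Lambda^2\,\Phi\big((E_i^{-2})_i\big),\qquad H_\epsilon/H\Rightarrow\Phi(P).$$

**Comparison with the Lower Bound.** The constants in Theorems 5 and 6 agree. Relative to running SKIM with the threshold supplied, an unknown threshold costs the factor $\Phi(P)\in[1,(2-\epsilon)^2]$. Its law depends only on $\epsilon$.

**Contrast with Existing Results.** MILK is designed to avoid estimating the threshold, which can be wasteful. On typical instances, estimating it at the maximizer is optimal to first order. Moreover, the complexity term in MILK's guarantee satisfies $H^{\texttt{MILK}}/H_\epsilon\to\infty$ in probability when $\gamma\to0$ (Appendix D.3).

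## 5 Conclusion

We determined the leading constant and the limit law of the cost of recovering a typical level set on a fine grid. For exact recovery at a given threshold, the kernel affects this cost only through the contour. For Matérn kernels, sharing measurements begins to pay at tolerance $n^{-\nu/(\nu+d-1)}$.

## Appendix A. Limitations

The results are asymptotic and come without convergence rates. They assume Gaussian noise of known variance. They bound $T$ in probability, and the limit law has infinite mean.

Dimension one is excluded, because hard points need not be far apart there. For the implicit problem in $d=2$, the sharp upper bound needs the extra hypotheses of Theorem 6. Without them we prove only $T=O_P(n^2\log(n/\delta))$.

## Appendix B. The Gaps of a Random Function

Constants $c,C$ may depend on the model, but not on $N$ or $\delta$. We use four standard facts.

**(K1)** *$\mathcal H\cap C^1(D)$ is dense in $C^1(D)$, and hence in $C(D)$.* Let $\hat k$ be the spectral density. Then $\mathcal H$ contains the real and imaginary parts of $\int e^{i\omega\cdot x}v(\omega)\hat k(\omega)\,d\omega$ for all bounded, compactly supported $v$. A functional annihilating these has an entire Fourier transform that vanishes on a set of positive measure. It therefore annihilates all polynomials and is zero.

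**(K2)** *$1-k(x-y)\ge c|x-y|^2$ on $D$.* The function $1-k(u)=\int(1-\cos\omega\cdot u)\hat k(\omega)\,d\omega$ is positive for $u\ne0$. Restricting the integral to a large ball gives the quadratic bound near $0$.

**(K3)** *Cameron–Martin theorem* (Bogachev, 1998). For $h\in\mathcal H$, the log density of the law of $f+h$ with respect to that of $f$ is distributed as $\mathcal N(-\|h\|^2/2,\|h\|^2)$. So the two laws are within $\|h\|$ in total variation. By Hölder's inequality, for $0\le F\le1$ and $p>1$,
$$\mathbb EF(f+h)\le e^{p\|h\|^2/2}\,(\mathbb EF(f))^{1-1/p}.$$

**(K4)** A continuous Gaussian process on $D$ whose increments all have positive variance has an almost surely unique maximizer $x_*$ (Kim and Pollard, 1990, Lemma 2.6).

The grid maximizers of $f$ and of $f+\psi/n$ therefore both tend to $x_*$. Hence, for each continuous $\psi$, almost surely and uniformly on $D$,
$$n\big(g_N[f+\psi/n]-g_N[f]\big)\to\psi-q\psi(x_*).\tag{2}$$

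**Lemma 2.** *Let $N\le\infty$, with $g_\infty=g$, and let $x\ne y$. Then $g_N(x)$ has density at most $C$, and $(g_N(x),g_N(y))$ has a density $p_{x,y}\le C/|x-y|$. For each $r>0$, the essential oscillation of $p_{x,y}$ on $[-s,s]^2$ tends to $0$ with $s$, uniformly in $N$ and in $|x-y|\ge r$.*

*Proof.* Put $\varrho=\|\phi(x)-\phi(y)\|\ge c|x-y|$ and $e=(\phi(x)-\phi(y))/\varrho$. Then $\|e\|_\infty\le1$, and $\langle\psi_0,e\rangle=(\psi_0(x)-\psi_0(y))/\varrho$ for $\psi_0\in\mathcal H$.

Fix $0<\kappa\le(1-q)/4$. By (K1), choose $\psi_0$, depending only on $\kappa$, so close to the constant $1$ in $C^1$ that $\psi=\psi_0-\langle\psi_0,e\rangle e$ satisfies $\|\psi-1\|_\infty\le\kappa$. Since $\psi\perp e$, we can write
$$f=Ue+V\psi+\tilde f,$$
with $U\sim\mathcal N(0,1)$, $V\sim\mathcal N(0,\|\psi\|^{-2})$ and $\tilde f$ independent. Here $\|\psi\|\le\|\psi_0\|$.

We have $g_N(x)-g_N(y)=\varrho U+f_0(x)-f_0(y)$. The value $g_N(x)$ is $2$-Lipschitz in $U$, and its slopes in $V$ lie within $2\kappa$ of $1-q$. Given $\tilde f$, the equation $(g_N(x),g_N(y))=(a,b)$ thus has a unique solution $(U,V)=(u,v)$. Changing variables gives, almost everywhere,
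$$p_{x,y}(a,b)=(1+O(\kappa))\,\frac{p_U(u)\,\mathbb E\,p_V(v)}{(1-q)\varrho},$$
where $p_U,p_V$ are the densities of $U,V$.

One fixed value of $\kappa$ gives the bound on $p_{x,y}$. Conditioning on $(U,\tilde f)$ gives the one-point bound. For $|x-y|\ge r$, the fraction is Lipschitz in $(a,b)$ with a constant $C_{\kappa,r}$. The oscillation is therefore at most $C\kappa/r+C_{\kappa,r}s$, and $\kappa$ is arbitrary. ∎

Summing over the grid, for $F\ge0$ we obtain
$$\mathbb E\sum_xF(n\Delta_x)\le C\int_0^\infty F,\tag{3}$$
$$\mathbb E\,\#\{x\ne y:\ \Delta_x,\Delta_y\le w,\ |x-y|\le r\}\le C(nw)^2r^{d-1}.\tag{4}$$
The second bound uses $\sum_{y:\,0<|y-x|\le r}|x-y|^{-1}\le Cnr^{d-1}$, which holds for $d\ge2$.

**Lemma 3.** *The limit defining $L$ exists in mean square on boxes, and $L$ is a finite measure without atoms. For a Riemann integrable $v$, put*
$$A_N(w)=\frac1{2nw}\sum_xv(x)\mathbf 1\{\Delta_x\le w\}.$$
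*If $w=w_N\to0$, then $\mathbb E\big(A_N(w)-\int v\,dL\big)^2\le C_v/(nw)+o(1)$.*

*Proof.* For $w,w'\le s$, expand $\mathbb E(A_N(w)-A_N(w'))^2$ over pairs of points.

- The diagonal contributes at most $C_v/(n\min(w,w'))$.
- Distinct pairs within distance $r$ contribute at most $C_vr^{d-1}$.
- Each remaining pair contributes $n^{-2}v(x)v(y)$ times a combination, with signs $+,+,-,-$, of four averages of $p_{x,y}$ over rectangles in $[-s,s]^2$.

By Lemma 2, there is a function $\omega$ with $\omega(s)\to0$ as $s\to0$ such that
$$\mathbb E(A_N(w)-A_N(w'))^2\le\frac{C_v}{n\min(w,w')}+\omega(s).\tag{5}$$

For fixed $w$, the set $\{|g|=w\}$ is almost surely Lebesgue null, and $g_N\to g$ uniformly. So $A_N(w)$ converges boundedly to $A_\infty(w)=(2w)^{-1}\int v\,\mathbf 1\{|g|\le w\}$. By (5), $A_\infty(w)$ is Cauchy in mean square as $w\to0$.

Along a subsequence it converges almost surely for a countable dense set of continuous $v$, which defines $L$. Lemma 2 gives $\mathbb EL\le C\operatorname{vol}$, so the limit equals $\int v\,dL$ for Riemann integrable $v$ too. Taking $w'=s$ in (5), and letting $N\to\infty$ and then $s\to0$, gives the stated bound.

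Finally, for a partition into cubes $B$ of side $r$, Lemma 2 gives $\mathbb E\sum_BL(B)^2\le Cr^{d-1}$. So $L$ has no atoms. ∎

**Lemma 4.** *Jointly with $f$, the point process $\sum_x\delta_{(x,ng_N(x))}$ converges in distribution to a process $\Xi$ on $D\times\mathbb R$. Given $f$, the process $\Xi$ is Poisson with intensity $L(dx)\,dt$.*

*Proof.* The sequence is tight by (3). Let $(f,\Xi)$ be a subsequential limit. The law of $f$ is fixed, so the convergence holds jointly with any measurable function of $f$.

The limit inherits three properties. Its mean measure has bounded density. It satisfies the pair bound (4). By Lemma 3, as $M\to\infty$,
$$\frac1{2M}\sum_{(x,t)\in\Xi,\ |t|\le M}v(x)\to\int v\,dL\quad\text{in probability}.\tag{6}$$

*Invariance.* Let $S_u$ be the shear $(x,t)\mapsto(x,t+u(x))$. For $\psi\in\mathcal H$, the laws of $f$ and $f+\psi/n$ merge in total variation by (K3). By (2), $(f,\Xi)$ and $(f,S_{\psi-q\psi(x_*)}\Xi)$ then have the same law.

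Apply this to countably many $\psi$ that are dense in $C(D)$. The map $\psi\mapsto\psi-q\psi(x_*)$ is an automorphism of $C(D)$, since $q<1$. So for almost every $f$, the conditional law of $\Xi$ is invariant under all continuous shears. It is also invariant under shears that are constant on dyadic cubes, because $\Xi$ has no points above their boundaries.

*Identification.* Fix a continuous $h\ge0$ of compact support on $D\times\mathbb R$. Partition $D$ into dyadic cubes $B$ of side $r$, and shear each cube by an independent uniform variable on $[-M,M]$. Let $h_1,h_2,\dots$ be the values of $h$ at the sheared points above $B$. Averaging over the shear only, define
$$a_B=\mathbb E_{\rm shear}\Big[1-\prod_ie^{-h_i}\Big],\qquad b_B=\mathbb E_{\rm shear}\sum_i(1-e^{-h_i}).$$
Invariance and independence give $\mathbb E[e^{-\Xi h}\mid f]=\mathbb E[\prod_B(1-a_B)\mid f]$.

By Bonferroni's inequality, $b_B-a_B$ is nonnegative and at most the mean number of pairs of sheared points above $B$ in the support of $h$. Invariance and the pair bound give $\mathbb E\sum_B(b_B-a_B)\le C_hr^{d-1}$. By (6), as $M\to\infty$,
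$$b_B\to m_B:=\int_{B\times\mathbb R}(1-e^{-h})\,dL\,dt\quad\text{in probability}.$$
Therefore
$$\mathbb E\,\Big|\mathbb E[e^{-\Xi h}\mid f]-\prod_B(1-m_B)_+\Big|\le C_hr^{d-1}.$$
Since $L$ has no atoms, the product tends to $\exp(-\int(1-e^{-h})\,dL\,dt)$ as $r\to0$. This is the Poisson Laplace functional. ∎

**Lemma 5.** *Order the grid points $x_1,x_2,\dots$ by increasing gap.*

*(a) As summable sequences, $((n\Delta_{x_i})^{-2})_i\Rightarrow(4\Lambda^2E_i^{-2})_i$. On $\Lambda>0$, the sites $x_i$ converge jointly to the $\xi_i$ of Theorem 3.*

*(b) For each $\kappa>0$ there are $K,r>0$ with the following property. For large $N$, outside an event of probability $\kappa$, if $\Lambda>0$ then the set $S=\{x:n\Delta_x\le K\}$ satisfies:*

- *$n\Delta_{\min}\ge1/K$ and $\sum_{x\notin S}\Delta_x^{-2}\le\kappa H$;*
- *the balls of radius $r$ around the points of $S$, and around $\hat x$ if $q>0$, are disjoint.*

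*Proof.* By (3), the terms with $n\Delta_x>K$ contribute at most $C/K$ in expectation to $H/n^2$, and $\mathbb P(n\Delta_{\min}<1/K)\le C/K$. Together with Lemma 4, this gives (a) and the first item of (b).

Separation within $S$ follows from (4). For $q>0$, note that $\max_Df$ is strictly increasing in the variable $V$ of Lemma 2, so its law has no atoms. Thus $g(x_*)=\epsilon\max_Df\ne0$ almost surely. By continuity, $S$ eventually avoids a neighborhood of $x_*$, and $\hat x\to x_*$. ∎

## Appendix C. Proofs for Explicit Level Set Estimation

### C.1 Lower Bound

The next lemma applies to both problems, with or without tolerance. Let $X_1,X_2,\dots$ be the queried points.

**Lemma 6.** *Let $\mathcal F_N\subset\mathcal H$ be deterministic finite sets with uniformly bounded norms and $\log|\mathcal F_N|=o(\ell)$. Fix $\kappa\in(0,1)$ and a $\delta$-correct algorithm. With probability tending to one, if the algorithm stops, then every $h\in\mathcal F_N$ for which the output is wrong for $f+h$ satisfies*
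$$\sum_{t\le T}h(X_t)^2\ge2(1-\kappa)\sigma^2\ell.$$

*Proof.* Let $\mathcal B_h$ be the event that this fails for $h$. Let $\mathbb Q$ be the law under which $f$ follows the prior but the observations come from $f+h$. On $\mathcal B_h$ the algorithm errs for $f+h$. Fact (K3), with $p$ arbitrarily large, gives $\mathbb Q(\mathcal B_h)\le e^{-(1-o(1))\ell}$.

Put $V_t=\sigma^{-2}\sum_{s\le t}h(X_s)^2$ and $M_t=-\sigma^{-2}\sum_{s\le t}h(X_s)\eta_s$, where $\eta_s$ is the noise under $\mathbb P$. At time $T$, the log likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $V_T/2+M_T$.

Ville's inequality for the martingale $\exp(aM_t-a^2V_t/2)$, with $a=\kappa/4$, gives
$$\mathbb P(T<\infty,\ M_T\ge\kappa\ell/2,\ V_T\le2\ell)\le e^{-\kappa^2\ell/16}.$$
Hence $\mathbb P(\mathcal B_h)\le e^{(1-\kappa/2)\ell}\,\mathbb Q(\mathcal B_h)+e^{-\kappa^2\ell/16}$. A union bound over $\mathcal F_N$ finishes the proof. ∎

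*Proof of Theorem 1.* Fix a small $\kappa$ and work on the event of Lemma 5(b). There $|S|\le Cr^{-d}$, so $H/n^2$ is bounded. We may therefore assume $T\le K'n^2\ell$ for a constant $K'$, since otherwise the claim holds. We may also assume that the output is correct for $f$.

Let $b_x(y)=(1-|y-x|/r)_+$. The family $\{ab_x:x\in D,\ |a|\le2K\}$ is compact in $C(D)$. By (K1), it has a finite $\zeta$-net $\Psi\subset\mathcal H$ in the uniform norm. Apply Lemma 6 to $\mathcal F_N=\Psi/n$.

For $x\in S$, take $u=\pm(1+\kappa)n\Delta_xb_x$, with sign opposite to $g_N(x)$, and take $\psi\in\Psi$ within $\zeta$ of $u$. If $\zeta<\kappa/K$, adding $\psi/n$ to $f$ flips the label of $x$. Lemma 6 and the triangle inequality give
$$\Big(\sum_{t\le T}u(X_t)^2\Big)^{1/2}\ge n\sqrt{2(1-\kappa)\sigma^2\ell}-\zeta\sqrt T.$$
For $\zeta$ small enough in terms of $\kappa$ and $K'$, this implies
$$\sum_{t\le T}u(X_t)^2\ge2(1-2\kappa)\sigma^2n^2\ell.\tag{7}$$

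Let $T_x$ count the queries within distance $r$ of $x$, and put $c_\kappa=(1-2\kappa)/(1+\kappa)^2$. Then (7) gives $T_x\ge2c_\kappa\sigma^2\ell\,\Delta_x^{-2}$. The balls are disjoint, so $T\ge2c_\kappa(1-\kappa)\sigma^2H\ell$. Let $\kappa\to0$. ∎

### C.2 Upper Bound

*Proof of Theorem 2.* **Correctness.** Fix any function and condition on Step 1. If some label is wrong, choose one such point. Its test passes with probability at most $e^{-z^2/2}=\delta/3$. Step 3 errs with probability at most $\delta/3$.

**Screening.** For later use, we allow the threshold in Step 1 to be off by $w_0$. Call a mean at stage $j$ *accurate* if its error is at most $w_j$. Each mean is inaccurate with probability at most $2e^{-2(j+R)}$.

While all means are accurate, the points active at stage $j<J$ lie in $\mathcal A_j=\{x:\Delta_x\le4Rw_j\}$. Put $\mathcal A_J=\mathcal X$. By (3) and the definition of $J$, we have $\mathbb E|\mathcal A_j|\le C2^j/R$ for all $j$. So the probability of any inaccurate mean is at most $C\sum_j2^je^{-2(j+R)}\to0$.

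When all means are accurate, the cost of screening is at most
$$\sum_{j\le J}|\mathcal A_j|\big(1+4\sigma^2(j+R)R^4n^24^{-j}\big).$$
This has expectation $O(R^4n^2)=o(n^2\ell)$. All points retire if $\Delta_{\min}\ge(R+2)w_0$, which has probability tending to one by (3). The labels are then correct, and
$$\hat\Delta_x\le\Delta_x\le\Big(1+\frac4{R-2}\Big)\hat\Delta_x.$$

**Verification.** On this event, the probability that some test fails is at most
$$e^{-R^2/2}\sum_x\exp\big(-\tfrac12(n\hat\Delta_x)^{1/2}\big),$$
which is $o_P(1)$ by (3).

Since $z+R=(1+o(1))\sqrt{2\ell}$, we also have
$$\sum_x\Big|\frac{\sigma^2}{s_x^2}-\frac{2\sigma^2\ell}{\Delta_x^2}\Big|\le o(n^2\ell)\sum_x\frac{1+(n\Delta_x)^{1/2}}{(n\Delta_x)^2}=o_P(n^2\ell).\tag{8}$$
The last sum is tight, by (3) and the tightness of $1/(n\Delta_{\min})$. Rounding adds at most $n$ queries. Thus $T\le2\sigma^2H\ell+o_P(n^2\ell)$. Finally, $n^2/H$ is tight on $\Lambda>0$ by Lemma 5. ∎

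### C.3 Limit Laws

*Proof of Theorem 3.* (a) By Lemma 5, $H/n^2\Rightarrow4\Lambda^2\sum_iE_i^{-2}$. Given $f$, the Laplace transform of this limit at $s$ is
$$\exp\Big(-2\Lambda\int_0^\infty(1-e^{-s/t^2})\,dt\Big)=e^{-2\Lambda\sqrt{\pi s}}.$$
This is the transform of $2\pi\Lambda^2/Z^2$. Theorems 1 and 2 give the statement about $T$.

(b) For $v\in\mathcal H$,
$$\|v\|^2_{A^{(\gamma)}(\lambda)^{-1}}=\sup_{\psi\ne0}\frac{\langle\psi,v\rangle^2}{\int\psi^2d\lambda+\gamma\|\psi\|^2}.\tag{9}$$
For $v=\phi(x)$ this is at most $1/\lambda_x$. The design $\lambda^0_x=\Delta_x^{-2}/H$ therefore shows that $\rho_\gamma\le H$.

Conversely, take $\psi$ within $\zeta$ of $b_x$ in a fixed finite net, and let $B_x$ be the ball of radius $r$ around $x$. Since $\gamma\to0$, (9) gives, uniformly in $x$,
$$\frac{(1-\zeta)^2}{\rho_\gamma\Delta_x^2}\le\lambda_*(B_x)+3\zeta+o(1).$$
As $\zeta$ is arbitrary,
$$\lambda_*(B_x)\ge\frac{\Delta_x^{-2}}{\rho_\gamma}-o(1)\ge\lambda_x^0-o(1).$$

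Sum this over the boundedly many disjoint balls of Lemma 5(b). The first inequality gives $\rho_\gamma\ge(1-\kappa-o(1))H$. The second shows that $\lambda_*$ and $\lambda^0$ are within $r+\kappa+o(1)$ in Prokhorov distance. Both $\kappa$ and $r$ can be taken arbitrarily small, and Lemma 5(a) gives the limit of $\lambda^0$. ∎

### C.4 Positive Tolerance

*Proof of Theorem 4.* Put $H^\beta=\sum_x(\Delta_x+\beta)^{-2}$. By Lemma 3, (3) and dominated convergence, in mean,
$$\frac\beta nH^\beta=\int_0^\infty\frac2{(1+u)^3}\,\frac{\#\{x:\Delta_x\le u\beta\}}{n\beta}\,du\to2\Lambda.$$
So $T_\beta=(2+o_P(1))\sigma^2H^\beta\ell$.

**The kernel-blind algorithm.** After $t$ samples at a point, form the interval of radius $\sqrt{2\sigma^2\log(4nt^2/\delta)/t}$ around their mean. Include the point once this interval lies above $\alpha-\beta$, or exclude it once it lies below $\alpha+\beta$. A union bound shows that this is PAC-$\delta$.

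Fix $\kappa>0$ and let $t_x=\lceil(2+\kappa)\sigma^2\ell/(\Delta_x+\beta)^2\rceil$. Then $\log(nt_x)=o(\ell)$. With probability tending to one, the error of every mean at its time $t_x$ is at most $2\sigma\sqrt{\log n/t_x}=o(\sqrt{\ell/t_x})$. Each point has then stopped by time $t_x$, so $T\le n+(2+\kappa)\sigma^2H^\beta\ell$.

**(a)** Fix a smooth $\chi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\chi(0)=1$. Put $r=\beta^{1/\nu}$. The Matérn RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$, so scaling gives $\|\chi((\cdot-x)/r)\|\le Cr^{-\nu}=C/\beta$.

Fix $\kappa\in(0,1)$ and $K$. Apply Lemma 6 to the $O(n)$ functions
$$\pm j\kappa\beta\,\chi((\cdot-x)/r),\qquad x\in\mathcal X,\quad1\le j\le(K+2)/\kappa.$$
Suppose $\Delta_x\le K\beta$. Whichever label is returned at $x$, one of these functions makes it wrong and has height at most $(1+\kappa)(\Delta_x+\beta)$. So the number of queries within distance $r$ of $x$ is at least
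$$\frac{1-\kappa}{(1+\kappa)^2}\cdot\frac{2\sigma^2\ell}{(\Delta_x+\beta)^2}.$$

Sum this over those $x$ with no other such point within distance $2r$. By (4), the expected number of points omitted for this reason is $O((nK\beta)^2r^{d-1})$. This is $o(n\beta)$, since $\beta\ll n^{-b_*}$. These points therefore contribute $o_P(n/\beta)$ to $H^\beta$. By (3), points with $\Delta_x>K\beta$ contribute at most $Cn/(K\beta)$ in expectation. Let $K\to\infty$ and $\kappa\to0$.

**(b)** We use standard multiscale refinement (compare Castro and Nowak, 2008; Shekhar and Javidi, 2019). Choose a non-integer $s\in(1,\nu)$ with $b(1+(d-1)/s)<1$, taking $\nu=\infty$ for the squared exponential kernel. The paths lie in $C^s$. By Gaussian concentration, $\|f\|_{C^s}\le K:=C\sqrt\ell$ outside an event of probability $\delta/2$.

For $w=1,\frac12,\dots$, ending at the first value below $\beta$, do the following.

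1. Partition $D$ into cubes of side $r\asymp(w/K)^{1/s}$, small enough that tensor Lagrange interpolation of degree $\lfloor s\rfloor$ has error at most $w/2$.
2. In each cube containing an unlabelled point, sample each interpolation node $O(\ell/w^2)$ times. Let $\hat f$ interpolate the means.
3. Label the remaining points with $|\hat f-\alpha|>w$ by the sign of $\hat f-\alpha$. At the last stage, label all remaining points this way.

There are polynomially many nodes, and $\log n\ll\ell$. So outside a further event of probability $\delta/2$, we have $|\hat f-f|\le w$ on all sampled cubes. The output is then correct.

On this event, every cube sampled after the first stage lies in $\{|g|\le4w+CKr\}$. That set has expected volume $O(Kr)$, so it holds $O(Kr^{1-d})$ cubes in expectation. The same bound holds at the first stage, where $Kr\ge c$. Summing over stages gives $T=O_P(\beta^{-2-(d-1)/s}\ell\,n^{o(1)})$, which proves (b) by the choice of $s$. ∎

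## Appendix D. Proofs for Implicit Level Set Estimation

### D.1 Lower Bound

*Proof of Theorem 5.* Follow the proof of Theorem 1, with a net for the compact family $\{ab_x+a_0b_y:x,y\in D,\ |a|,|a_0|\le2K/q\}$.

For $x\in S$ and $a,a_0\ge0$ with $a+qa_0=(1+\kappa)n\Delta_x$, take $u=\pm(ab_x-a_0b_{\hat x})$, with sign opposite to $g_N(x)$. Let $\psi$ be a net point within $\zeta$ of $u$. By (2) and $\hat x\to x_*$, adding $\psi/n$ to $f$ changes $ng_N(x)$ by $\pm(1+\kappa)n\Delta_x$, up to an error $2\zeta+o(1)$. For small $\zeta$ this flips the label of $x$, so (7) holds for $u$.

Let $T_0$ count the queries within distance $r$ of $\hat x$. Then, for all such $a$ and $a_0$ simultaneously,
$$a^2T_x+a_0^2T_0\ge2(1-2\kappa)\sigma^2n^2\ell.$$
Minimizing the left side gives
$$(1/T_x+q^2/T_0)^{-1}\ge2c_\kappa\sigma^2\ell\,\Delta_x^{-2}\qquad\text{for all }x\in S.$$
The balls are disjoint, so $T\ge2c_\kappa\sigma^2\ell\,\Phi((\Delta_x^{-2})_{x\in S})$. By (1), this is at least $2c_\kappa(1-4\kappa)\sigma^2H_\epsilon\ell$. Let $\kappa\to0$. ∎

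### D.2 Upper Bound

*Proof of Theorem 6.* The limit laws follow from Lemma 5(a) and (1).

If Step 1 is correct, then $\bar y_x-q\bar y_0$ has mean $g_N(x)$ and variance at most $s_x^2$. As in Theorem 2, Steps 1, 3 and 4 each contribute error probability at most $\delta/3$.

Estimating $\hat\alpha$ costs $O(R^5n^2)=o(n^2\ell)$ queries, and its error is at most $w_0$ with probability tending to one. The analysis in Appendix C.2 then applies. By (1) and (8), the steps after the first cost at most $2\sigma^2H_\epsilon\ell+o_P(n^2\ell)$. It remains to bound the cost of Step 1.

**The case $d\ge3$.** Put $m_x=f(\hat x)-f(x)$. With probability at least $1-\delta/3$, successive elimination returns $\hat x$ after
$$O\Big(\sum_{x\ne\hat x}(1+m_x^{-2})\log\frac{n(1+1/m_x)}\delta\Big)$$
queries (Even-Dar et al., 2006, with the Gaussian tail bound in place of Hoeffding's inequality).

By Lemma 1, $m_x\ge W|x-\hat x|^2$. The sum $\sum_{x\ne\hat x}|x-\hat x|^{-4}$ is $O(N^4)$ for $d\le3$ and $O(n\log n)$ for $d\ge4$. So Step 1 costs $o_P(n^2\ell)$ when $d\ge3$. For $d=2$ the same computation gives $O_P(n^2\log(n/\delta))$.

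**The case $d=2$ with $C^6$ paths.** Replace Step 1 as follows. Partition $D$ into squares of side $r=1/\lceil N^{1/4}\rceil$. Place $6\times6$ equispaced nodes in each square, sharing the nodes on common edges. Sample each node $N^3$ times, at total cost $O(N^{7/2})=o(n^2)$. Let $\hat f$ be the continuous piecewise tensor Lagrange interpolant of the means.

Interpolation is exact on polynomials of degree five. By Taylor's theorem,
$$\operatorname{Lip}(\hat f-f)\le C\big(r^5\|f\|_{C^6}+r^{-1}\max|\text{error of a node mean}|\big).$$
By Gaussian concentration, outside an event of probability $\delta/6$ this is at most
$$\theta:=CN^{-5/4}\sqrt{\log(N/\delta)}=o(1/N).$$

Accept the grid maximizer $\tilde x$ of $\hat f$ if $\hat f(\tilde x)-\hat f(x)>\theta|x-\tilde x|$ for all other $x\in\mathcal X$. Otherwise run successive elimination at level $\delta/6$. When the Lipschitz bound holds, an accepted point equals $\hat x$. So this step errs with probability at most $\delta/3$.

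By Lemma 1, with probability tending to one, $m_x\ge(W/N)|x-\hat x|>2\theta|x-\hat x|$ for all $x\ne\hat x$. In that case $\hat x$ is accepted. ∎

### D.3 Comparison with the complexity of MILK

At zero tolerance, the definition in Mason et al. (2021) gives, for each $x\notin G_\epsilon$,
$$H^{\texttt{MILK}}\ge\Delta_x^{-2}\min_\lambda\max_{x'\in\mathcal X}\|\phi(x)-q\phi(x')\|^2_{A^{(\gamma)}(\lambda)^{-1}}.$$
By Lemma 4, on $\Lambda>0$ some such $x$ has $n\Delta_x=O_P(1)$.

Fix $m$, and take $m+1$ disjoint balls of a fixed radius $r$ centered at grid points. For any $\lambda$, one of them avoids $x$ and has mass at most $1/m$. Let $x'$ be its center. Use (9) with $\psi$ close to $b_{x'}$ in a fixed finite net. As $\gamma\to0$, this shows that the squared norm is at least $q^2m-o(1)$.

Since $m$ is arbitrary and $H_\epsilon=O_P(n^2)$, we conclude that $H^{\texttt{MILK}}/H_\epsilon\to\infty$ in probability. ∎
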